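\documentclass[runningheads,envcountsect,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,paralist,etoolbox}
\AtEndEnvironment{proof}{\qed}
\spnewtheorem{clm}[theorem]{Claim}{\bfseries}{\itshape}
\newenvironment{claimproof}{\par\noindent\textit{Proof.}\ }{\hfill$\lhd$\par\medskip}
\newcommand{\mypara}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\myparaI}[1]{\par\smallskip\noindent\textit{#1}}
\newcommand{\decprob}[3]{\begin{center}\begin{minipage}{0.9\linewidth}
\textsc{#1}\\\textbf{Input:} #2\\\textbf{Question:} #3\end{minipage}\end{center}}
\newcommand{\CSM}{\textup{CSM}-$\mathsf{DelAg}$}
\newcommand{\CSR}{\textup{CSR}-$\mathsf{DelAg}$}
\newcommand{\MP}{\mathsf{MP}}
\newcommand{\GS}{\mathsf{GS}}
\newcommand{\AMP}{\forall\mathsf{MP}}
\newcommand{\alw}{\mathsf{always}}
\newcommand{\mix}{\mathsf{mixed}}
\newcommand{\nev}{\mathsf{never}}
\newcommand{\uns}{\mathsf{unsolvable}}
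\newcommand{\opt}{\mathrm{opt}}
\newcommand{\gr}{\mathrm{gr}}
\newcommand{\G}{\mathcal{G}}

\title{Guaranteeing a Pair in Stable Marriage and Stable Roommates:
Tight Limits of Control by Deleting Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Guaranteeing a Pair in Stable Marriage and Stable Roommates}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Chen and Schlotter, extending work of Boehmer et al., compute in polynomial time the fewest agents whose deletion puts a given pair into \emph{some} stable matching.
We determine what happens if the pair must lie (1)~in the man-optimal stable matching, (2)~in every stable matching of a \textsc{Stable Marriage} instance, or (3)~in every stable matching of a \textsc{Stable Roommates} instance, of which there must be at least one.
These goals are governed by the constants $c=1/2$, $2/3$, and~$1$, respectively.
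If the pair is already stable in an instance with $n$ agents, then $c(n-2)$ deletions suffice, and for infinitely many~$n$ this many can be necessary.
On every instance, a solution of size at most $\opt+cn$ can be found in polynomial time.
Achieving $n^{1-\varepsilon}\opt+(c-\varepsilon)n$ is NP-hard for every $\varepsilon>0$, even with complete preference lists and a pair that is already stable.
We also classify, under agent deletion, every goal that depends only on whether some stable matching contains the pair and whether some stable matching avoids it.
\end{abstract}

\section{Introduction}

In \textsc{Stable Roommates}, each agent strictly ranks the agents it finds acceptable, and we look for a matching in which no two agents would rather be together than keep their current situation.
Such a matching is \emph{stable}.
The bipartite case, with men and women as the two sides, is \textsc{Stable Marriage}.
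There, the algorithm of Gale and Shapley~\cite{GS} always finds a stable matching, namely the \emph{man-optimal} one, which gives each man his best stable partner.
A roommates instance may have no stable matching, and Irving's algorithm~\cite{Irv} decides whether it has one.

Boehmer et al.~\cite{BBHN} asked how cheaply an external \emph{controller} can influence the stable matchings of a marriage instance.
Chen and Schlotter~\cite{CS} classified five actions and six goals in both settings.
For the goal of putting a given pair into some stable matching, four of the actions lead to NP-complete problems.
The exception is deleting agents, and their main algorithmic result is that this case is tractable even for roommates.

A controller who cannot choose among the stable matchings needs more than this.
Indeed, the controller in the opening example of~\cite{CS} makes her pair stable and then intervenes again, because a second stable matching separates the pair.
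With agent deletions, this second step can cost the entire market.

\begin{example}\label{ex}
A tennis coach wants Ada ($a$) and Ben ($b$) to form a doubles team.
The club has four other players, and the preferences are
\[
a\colon c_1\succ\dots\succ c_4\succ b,\qquad
b\colon a\succ c_1\succ\dots\succ c_4,\qquad
c_i\colon b\succ (c_j)_{j\ne i}\succ a,
\]
where the players $c_j$ are listed by increasing index.
The matching $\{ab,c_1c_2,c_3c_4\}$ is stable, but so is $\{bc_1,c_2c_3,c_4a\}$.
If the coach sends two of the other players home, then there is still a stable matching that separates Ada and Ben.
If she sends home one or three, then there is no stable matching.
She must dismiss all four.
\end{example}

\myparaI{Goals.}
For a designated pair $e$, we compare the following goals:
\begin{compactitem}
\item $\MP$: some stable matching contains $e$ (the goal of~\cite{BBHN,CS}),
\item $\GS$: the man-optimal stable matching contains $e$ (marriage only), and
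\item $\AMP$: there is a stable matching, and every stable matching contains $e$.
\end{compactitem}
More generally, the \emph{status} of $e$ is $\uns$ if there is no stable matching.
Otherwise it is $\alw$, $\mix$, or $\nev$, according to whether all, some but not all, or none of the stable matchings contain~$e$.
A \emph{status goal} is a nonempty proper subset of the statuses that can occur.
For instance, $\MP=\{\alw,\mix\}$ and $\AMP=\{\alw\}$.
There are six status goals for marriage and fourteen for roommates.

\myparaI{Our problems.}
In the notation of~\cite{CS}, the problem \CSR-$\G$ asks for the fewest agents outside~$e$ whose deletion achieves the goal~$\G$, and \CSM-$\G$ is its restriction to marriage instances.
We call the following the three \emph{guarantee problems}, and associate a constant~$c$ with each:
\begin{center}
\begin{tabular}{c@{\qquad}c@{\qquad}c}
\CSM-$\GS$ & \CSM-$\AMP$ & \CSR-$\AMP$\\
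$c=1/2$ & $c=2/3$ & $c=1$.
\end{tabular}
\end{center}

\begin{table}[t]
\caption{Control by deleting agents, with one designated pair.
``NPc'' means NP-complete; these cases are also W[1]-hard for the number of deletions.
All hardness results are proved here (Theorems~\ref{thm:hard} and~\ref{thm:class}).
A dash marks a goal that is trivial or does not arise in that setting.}
\label{tab}
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
Goal & Marriage & Roommates\\
\midrule
$\MP=\{\alw,\mix\}$ & in P~\cite{BBHN} & in P~\cite{CS}\\
$\GS$ & \textbf{NPc}, $c=1/2$ & ---\\
$\AMP=\{\alw\}$ & \textbf{NPc}, $c=2/3$ & \textbf{NPc}, $c=1$\\
\midrule
$\{\mix\}$ & \textbf{NPc} & \textbf{NPc}\\
$\{\nev\}$ and $\{\alw,\nev\}$ & in P & \textbf{NPc}\\
$\{\mix,\nev\}$ & in P & in P\\
$\{\alw,\mix,\nev\}$ & --- & in P~\cite{Tan}\\
$\{\alw,\nev,\uns\}$ & --- & in P\\
the six other goals containing $\uns$ & --- & \textbf{NPc}\\
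\bottomrule
\end{tabular}
\end{table}

\mypara{Our contributions.}
Let $n$ be the number of agents.
For each guarantee problem, the constant~$c$ answers both an extremal and a computational question.
\begin{compactenum}[(i)]
\item If $e$ is already stable, then $c(n-2)$ deletions suffice, and this bound is attained for infinitely many~$n$ (Theorems~\ref{thm:upper} and~\ref{thm:tight}).
\item A solution of size at most $\opt+cn$ can always be found in polynomial time, whereas achieving $n^{1-\varepsilon}\opt+(c-\varepsilon)n$ is NP-hard.
Unless $\mathrm{FPT}=\mathrm{W}[1]$, the constant~$c$ cannot be lowered in fixed-parameter time either (Theorem~\ref{thm:hard}).
\end{compactenum}
These lower bounds hold for complete preference lists, on instances where the optimum for $\MP$ is zero and there are at most three stable matchings.
We then classify all status goals (Theorem~\ref{thm:class} and Table~\ref{tab}).
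For roommates, the algorithm of Chen and Schlotter extends to the three status goals that a single stable matching can witness.
One further goal never costs more than one deletion, and the remaining ten are NP-complete.

\myparaI{Outline.}
Section~\ref{sec:prelim} fixes notation.
Section~\ref{sec:guarantee} treats the guarantee problems, Section~\ref{sec:status} the status goals, and Section~\ref{sec:concl} lists open questions.
Routine lemmas are marked by ($\star$) and proved in the appendix.

\mypara{Related work.}
The closest results are the algorithms for \CSM-$\MP$~\cite{BBHN} and \CSR-$\MP$~\cite{CS}.
The latter builds on the stable partitions of Tan, who showed how to obtain a solvable instance with the fewest deletions~\cite{Tan}.
Gokhale et al.~\cite{GSNV} adapt the marriage algorithm to capacity changes in many-to-one markets, again asking for some stable matching that contains the pair.
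B\'erczi et al.~\cite{BCK} show that Tan's problem becomes NP-complete if agents have capacities or if only prescribed agents may be deleted.
Our lower bounds use no capacities or weights, and protect only the two agents of~$e$.

Destructive goals in the marriage setting appear in~\cite[Section~3.3.2]{BBHN}, in the work of Boehmer and Boehmer on robustness~\cite{BB}, and, along with weighted variants, in that of Gupta and Jain~\cite{GJ}.
We claim no novelty for the tractable marriage entries of Table~\ref{tab}.
We are not aware of earlier bounds or hardness results for the guarantee problems.

Our constructions use instances with globally ranked pairs~\cite{ALMO} and the chains of displacements that one arrival or departure causes~\cite{BRR}.
The gadget that encodes a clique combines paths avoiding forbidden pairs~\cite{GMO} with guard agents, which resemble the binding agents of~\cite[Section~2.5]{BBHN}.

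\section{Preliminaries}\label{sec:prelim}

\subsection{Model for \textsc{Stable Roommates}}

An instance~$I$ consists of $n$ agents, a set $E(I)$ of acceptable pairs, and for each agent~$u$ a strict order $\succ_u$ on its acceptable partners.
Being unmatched is worse than having any acceptable partner.
An acceptable pair \emph{blocks} a matching if both its agents prefer each other to their outcomes in the matching.
A matching without blocking pairs is \emph{stable}, and so is each pair in it.
An instance with a stable matching is \emph{solvable}.
We write $I-S$ for the instance obtained by deleting the agents of~$S$.
Lists are \emph{complete} if all pairs (in the marriage setting, all man--woman pairs) are acceptable.

Deleting both agents of a pair of a stable matching leaves the rest of that matching stable.
We also use the \emph{Rural Hospitals Theorem}: all stable matchings of an instance cover the same agents~\cite[Theorem~4.5.2]{GI}.
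The following description of the effect of one additional agent is standard.

\begin{lemma}[$\star$]\label{lem:chain}
Let $M_0$ be stable in $I-v$ and $M_1$ stable in~$I$.
The component of~$v$ in $M_0\triangle M_1$ is a path $v=v_0,\dots,v_t$, with $t\ge0$, on which each inner agent prefers its predecessor to its successor.
The sets of agents that $M_0$ leaves unmatched in $I-v$ and that $M_1$ leaves unmatched in~$I$ differ exactly in~$v_t$.
In the marriage setting, $v_t$ is unmatched in~$M_1$ if and only if it has the same sex as~$v$.
\end{lemma}

An instance~$H$ is \emph{ranked} if its acceptable pairs are linearly ordered and each agent prefers earlier pairs.
The \emph{greedy algorithm} scans the pairs in this order and takes each pair whose agents are both still free.
Its output $\gr(H)$ is the unique stable matching of~$H$, because the first pair must lie in every stable matching and we can apply induction.
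Deleting agents keeps an instance ranked.

\subsection{Problem definitions}

The designated pair is $e=\{a,b\}$.
In the marriage setting, $a$ is the man.

\decprob{\CSR-$\G$}
{An instance~$I$, a pair $e=\{a,b\}\in E(I)$, and a budget~$\ell$.}
{Is there a set $S$ of at most $\ell$ agents, with $a,b\notin S$, such that $I-S$ satisfies~$\G$?}

A set $S$ that avoids $a$ and $b$ and achieves the goal is a \emph{solution}, and $\opt$ is the least size of a solution.
We use the algorithm of Chen and Schlotter as a black box.

\begin{theorem}[{\cite[Theorem~3.1]{CS}}]\label{thm:CS}
A minimum solution for \CSR-$\MP$ can be computed in polynomial time.
\end{theorem}

As in~\cite{CS}, let $A^\star=\{x\colon x\succ_a b\}$ and $B^\star=\{x\colon x\succ_b a\}$.
We call the agents of $R=A^\star\cup B^\star$ the \emph{rivals}.
Let $I^\top$ be obtained from~$I$ by cutting the list of~$a$ down to~$A^\star$ and the list of~$b$ down to~$B^\star$.

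\begin{lemma}[$\star$]\label{lem:trunc}
A matching $M$ containing~$e$ is stable in~$I$ if and only if $M\setminus\{e\}$ is stable in~$I^\top$.
If $e$ is stable, then every stable matching that avoids~$e$ gives one of $a,b$ a better partner than $e$ does, and gives the other a worse partner.
\end{lemma}

The next lemma allows us to present all constructions with incomplete lists.

\begin{lemma}[$\star$]\label{lem:complete}
Let $I^+$ be obtained from~$I$ by making further pairs acceptable and appending them to the lists according to one linear order of these pairs.
For every~$S$, the map $M\mapsto M\cap E(I)$ is a bijection from the stable matchings of $I^+-S$ to those of $I-S$.
Hence $I^+$ and $I$ have the same solutions for every status goal and, in the marriage setting, for~$\GS$.
\end{lemma}

Finally, Theorem~\ref{thm:CS} has the following easy extension.

\begin{lemma}[$\star$]\label{lem:prescribe}
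Prescribe for each of two agents $a,b$ either a partner or being unmatched.
In polynomial time, we can find a smallest set~$S$ with $a,b\notin S$ such that some stable matching of $I-S$ has these outcomes, or decide that there is none.
\end{lemma}

Trying all $O(n^2)$ prescriptions and checking whether $S=\emptyset$ works gives the status of~$e$.
Hence the problem for each status goal is in NP, and so is \CSM-$\GS$, by the Gale--Shapley algorithm.

\section{Guaranteeing a pair}\label{sec:guarantee}

We first prove the upper bounds and then show that they are tight.

\mypara{Upper bounds.}
Let $\mu$ be the optimum for the goal~$\MP$.
Since $\mu\le\opt$ for each guarantee problem, the next theorem gives solutions of size at most $\opt+cn$.

\begin{theorem}\label{thm:upper}
For each guarantee problem, a solution of size at most $\mu+c(n-2-\mu)$ can be computed in polynomial time.
\end{theorem}

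\begin{proof}
For roommates, delete all agents except $a$ and~$b$.
For marriage, first delete $\mu$ agents using Theorem~\ref{thm:CS}.
From now on, $I$ is the remaining instance, and $\nu=n-2-\mu$ is its number of agents outside~$e$.
Let $M$ be a stable matching containing~$e$; we obtain one by adding~$e$ to any stable matching of~$I^\top$.
Note that $M$ covers all rivals.

\myparaI{The goal $\AMP$.}
Deleting $R$ is a solution, since $a$ and $b$ become each other's first choice.
Alternatively, delete both agents of each pair in $M\setminus\{e\}$ that contains a non-rival.
The rest of $M$ is stable and covers only $a$, $b$, and rivals, so the same holds for every stable matching.
Thus neither $a$ nor $b$ can get a worse partner, and by Lemma~\ref{lem:trunc} every stable matching contains~$e$.
The cheaper option costs at most $\min\{|R|,2(\nu-|R|)\}\le2\nu/3$.

\myparaI{The goal $\GS$.}
Let $q'$ pairs of $M\setminus\{e\}$ have their man in~$B^\star$, and let $q$ be the number of its other pairs.
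If we delete the agents of those $q$ pairs, then, as above, $b$ cannot get a worse partner than~$a$.
By Lemma~\ref{lem:trunc}, $a$ cannot get a better partner than~$b$, so this is a solution of size~$2q$.

Alternatively, delete the agents of the $q'$ pairs.
In the resulting instance~$I_1$, the pair $e$ is stable and $a$ is the first choice of~$b$.
We show that one more deletion suffices.
Form $I^\circ$ from $I_1-a$ by removing from the list of each woman in~$A^\star$ the men she ranks below~$a$.
The rest of $M\setminus\{e\}$ is a stable matching of $I^\circ-b$ that covers all remaining women of~$A^\star$.
By Lemma~\ref{lem:chain}, a stable matching~$N$ of~$I^\circ$ misses at most one of them.
Delete her from~$I_1$ if she exists, and call the result~$I_2$.

In $N$, each woman of $A^\star$ in~$I_2$ has a partner she prefers to~$a$.
So $N$ is stable in the instance obtained from~$I_2$ by cutting the list of~$a$ down to~$A^\star$, and it leaves $a$ unmatched.
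A stable matching of~$I_2$ that matches $a$ into~$A^\star$ would also be stable in this cut instance, contradicting the Rural Hospitals Theorem.
As $a$ is the first choice of~$b$, every stable matching of~$I_2$ therefore contains~$e$.
The cheaper option costs at most $\min\{2q,2q'+1\}\le q+q'\le\nu/2$.
\end{proof}

\mypara{Lower bounds.}
The following two theorems are our main results.
We call an instance \emph{plain} if it has complete lists and at most three stable matchings, one of which contains~$e$.

\begin{theorem}\label{thm:tight}
For each guarantee problem and infinitely many~$n$, there is a plain instance with $n$ agents and $\opt=c(n-2)$.
\end{theorem}

\begin{theorem}\label{thm:hard}
Let $\varepsilon>0$ and let $f,g$ be computable functions.
The following hold for each guarantee problem, even on plain instances.
\begin{compactenum}[(i)]
\item The problem is NP-complete and $\mathrm{W}[1]$-hard for the budget~$\ell$.
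Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $f(\ell)n^{o(\ell)}$.
\item Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always finds a solution of size at most $n^{1-\varepsilon}\opt+(c-\varepsilon)n$.
\item Unless $\mathrm{FPT}=\mathrm{W}[1]$, no algorithm with running time $f(\opt)n^{O(1)}$ always finds a solution of size at most $g(\opt)+(c-\varepsilon)n$.
\end{compactenum}
\end{theorem}

The idea is as follows.
For $e$ to be stable, all rivals must find partners in the market without $a$ and~$b$.
To exclude a stable matching that is better for~$a$, they must also find partners after $b$ enters this market.
We build markets in which no cheap deletion set achieves both, unless the chain of displacements started by~$b$ ends at one particular non-rival~$z$.
Making it end there requires finding a clique.

\mypara{The switch.}
We reduce from the following problem.
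It is NP-hard and W[1]-hard for~$k$, and under the ETH it has no $f(k)|V|^{o(k)}$-time algorithm~\cite[Chapters~13 and~14]{Cyg}.

\decprob{Multicolored Clique}
{A graph $G=(V,E)$ and a partition of~$V$ into nonempty sets $V_1,\dots,V_k$.}
{Does $G$ have a clique with one vertex in each~$V_i$?}

We define a ranked marriage instance~$J(G)$.
It has a woman~$s$ on level~$0$, a man~$m_v$ and a woman~$w_v$ on level~$i$ for each $v\in V_i$, and a man~$m^*$ and a woman~$z$ on level~$k+1$.
Each $m_v$ and each $w_v$ also has a private \emph{guard} of the opposite sex, who has no level and accepts nobody else.
This gives $4|V|+3$ agents.
Let $K_i=\{\{m_v,w_v\}\colon v\in V_i\}$, and let $L_i$ contain all pairs of a woman on level~$i$ and a man on level~$i+1$.
The \emph{conflict pairs} are the pairs $\{m_u,w_v\}$ with $u\in V_i$, $v\in V_j$, $i<j$, and $\{u,v\}\notin E$.
The acceptable pairs are ranked as follows, with an arbitrary order inside each group:
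\[
\text{guard pairs},\quad\text{conflict pairs},\quad
L_0,\ K_1,\ L_1,\ \dots,\ K_k,\ L_k,\ \{m^*,z\}.
\]
A set $S$ \emph{opens} $J=J(G)$ if $s,z\notin S$ and $z$ is matched in $\gr(J-S-s)$ but not in $\gr(J-S)$.
Agents of $S$ outside~$J$ are ignored here.
By Lemma~\ref{lem:chain}, the arrival of the woman~$s$ cannot give a partner to the woman~$z$ if she had none.
So if $S$ does not open~$J$, then the arrival of~$s$ does not affect whether $z$ is matched.

\begin{lemma}\label{lem:switch}
Let $J=J(G)$.
\begin{compactenum}[(i)]
\item The matching $\gr(J-s)$ is perfect, and the empty set does not open~$J$.
\item If $G$ has a multicolored clique, then there is a set $S$ of $2k$ guards such that $\gr(J-S-s)$ is perfect and $\gr(J-S)$ leaves exactly $z$ unmatched.
\item If some set, of any size, opens~$J$, then $G$ has a multicolored clique.
\end{compactenum}
\end{lemma}

\begin{proof}
(i) With or without~$s$, the greedy algorithm takes exactly the guard pairs and $\{m^*,z\}$.

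(ii) For a clique $v_1,\dots,v_k$ with $v_i\in V_i$, delete the guards of all $m_{v_i}$ and~$w_{v_i}$.
After the remaining guard pairs are taken, the free agents induce the path $s,m_{v_1},w_{v_1},\dots,m_{v_k},w_{v_k},m^*,z$, whose pairs are ranked in this order.
The claim follows.

(iii) Let $S$ open $J$, and put $M_0=\gr(J-S-s)$ and $M_1=\gr(J-S)$.
By Lemma~\ref{lem:chain}, $M_0\triangle M_1$ contains a path from $s$ to~$z$ on which each pair is ranked after the previous one.
Its first pair is in~$L_0$, so it uses no guard pair and no conflict pair.
Fix $i\in\{1,\dots,k\}$ and consider the set formed by the agents below level~$i$ and the men on level~$i$.
The path can leave this set only by a step from $m_{v_i}$ to $w_{v_i}$ for some $v_i\in V_i$.
Since the path starts at a woman with a pair of~$M_1$, every step from a man to a woman uses a pair of~$M_0$.
So $\{m_{v_i},w_{v_i}\}\in M_0$ for all~$i$.
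If $v_i$ and $v_j$ were non-adjacent for some $i<j$, then the conflict pair $\{m_{v_i},w_{v_j}\}$ would block~$M_0$.
\end{proof}

A \emph{switch} is either an instance $J(G)$ or the \emph{trivial switch}, which consists of $s$ alone and which no set opens.
For the trivial switch, all mentions of~$z$ below are to be ignored.
We write $|J|$ for the number of agents of a switch~$J$.

\mypara{Adding the designated pair.}
Let $H$ be a ranked instance in which $a$ and $b$ do not accept each other.
Let $A^\star$ and $B^\star$ be disjoint sets of other agents, such that $a$ accepts nobody in~$A^\star$ and $b$ accepts nobody in~$B^\star$.
The \emph{closure}~$I$ of~$H$ has the lists
\[
a\colon A^\star\succ b\succ(\text{list of $a$ in }H),\qquad
b\colon B^\star\succ a\succ(\text{list of $b$ in }H),
\]
where the two sets are ordered arbitrarily.
Each agent of $A^\star$ appends~$a$ to its list, and each agent of $B^\star$ appends~$b$.
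Thus the rivals in~$I$ are $R=A^\star\cup B^\star$.

For a set $S$ with $a,b\notin S$, we consider three runs of the greedy algorithm, each named after the agent of~$e$ that takes part.
\emph{Run~$0$}, \emph{run~$a$}, and \emph{run~$b$} compute
\[
N_0=\gr(H-S-a-b),\qquad N_a=\gr(H-S-b),\qquad N_b=\gr(H-S-a).
\]
A run is \emph{good} if its matching covers $R\setminus S$.

\begin{lemma}\label{lem:closure}
The instance $I-S$ has a stable matching that
\begin{compactenum}[(i)]
\item contains $e$ if and only if run~$0$ is good;
\item matches $a$ into $A^\star$ but not $b$ into~$B^\star$ if and only if $N_b$ covers $B^\star\setminus S$ but not $A^\star\setminus S$;
\item matches $b$ into $B^\star$ but not $a$ into~$A^\star$ if and only if $N_a$ covers $A^\star\setminus S$ but not $B^\star\setminus S$.
\end{compactenum}
There is at most one stable matching of each kind.
If $N_0$ covers $B^\star\setminus S$, then there are no others.
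\end{lemma}

\begin{proof}
Let $M$ be stable in $I-S$, and let $Z$ contain those of $a,b$ that $M$ matches by a pair outside~$E(H)$.
Then $Z\ne\emptyset$, as otherwise $e$ blocks.
Rivals rank their new pair last, so any pair blocking $M\cap E(H)$ in $H-S-Z$ would block~$M$.
Hence $M\cap E(H)=\gr(H-S-Z)$.

If $e\in M$, then $M=N_0\cup\{e\}$.
This matching is stable exactly if no rival is unmatched, which gives~(i).
If $Z=\{a\}$, then $M=N_b\cup\{\{a,x\}\}$ for some $x\in A^\star\setminus S$ missed by~$N_b$.
Such a matching is stable exactly if $x$ is $a$'s favorite among the missed agents of $A^\star\setminus S$ and $N_b$ covers $B^\star\setminus S$.
This gives~(ii), and (iii) is symmetric.
In the only remaining case, $Z=\{a,b\}$ and $e\notin M$, and then $N_0$ misses the partner of~$b$, who is in $B^\star\setminus S$.
\end{proof}

\mypara{The three markets.}
Both lower bounds come from the next proposition.

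\begin{proposition}\label{prop:main}
For each guarantee problem, each switch~$J$, and each integer $r\ge1$, a plain instance with the following properties can be built in time polynomial in $|J|+r$.
\begin{compactenum}[(i)]
\item We have $|R|\ge2r$ and $|R|\ge c(n-2|J|)$. The latter is an equality if $J$ is trivial.
\item If no set opens~$J$, then $\opt=|R|$.
\item If $J=J(G)$, the graph $G$ has a multicolored clique, and $r>k$, then at most $4k$ deletions leave a unique stable matching, and it contains~$e$.
\end{compactenum}
\end{proposition}

We prove it first for the two marriage problems and then for roommates.
In both cases, Lemma~\ref{lem:complete} makes the lists complete without changing the rivals.

\begin{proof}[for the marriage problems]
\mypara{Construction.}
Take $J$ and rename $s$ as~$b$.
Take a disjoint copy~$J'$ with the sexes exchanged, and call its copies of $s$ and~$z$ by the names $a$ and~$z'$.
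All agents of these two switches except $z$ and~$z'$ are \emph{loose}.
Add
\begin{compactitem}
\item a \emph{line} $f_1,\dots,f_{2r}$, where $f_i$ is a man for odd~$i$ and a woman for even~$i$;
\item a \emph{reserve}, consisting of a set $X$ of $r$ men and a set $Y$ of $r$ women; and
\item only for the goal $\AMP$, a \emph{pendant} $p_i$ of the sex opposite to~$f_i$, for each~$i$.
\end{compactitem}
Let $\sigma$ be the sequence consisting of $a$, $b$, the other loose agents in any order, and then $f_1,\dots,f_{2r}$.
The acceptable pairs of~$H$ are ranked in five phases.
Where no order is given, it is arbitrary.
\begin{compactenum}
\item The pairs of $J$ and of $J'$, in their own orders.
\item All other man--woman pairs of loose agents, except~$e$.
\item Steps $i=1,\dots,2r$. Step~$i$ lists the pairs of $f_i$ with the agents of the opposite sex that precede it in~$\sigma$, in the order of~$\sigma$, and then $\{f_i,p_i\}$ if there are pendants.
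\item All man--woman pairs of a reserve agent and an agent of~$\sigma$ other than $a,b$.
\item All pairs between $X$ and~$Y$.
\end{compactenum}
Let $A^\star$ contain the women and $B^\star$ the men among the reserve and the pendants, and let $I$ be the closure of~$H$.
For $\GS$ we have $|R|=2r$ and $n=4r+2|J|$.
For $\AMP$ we have $|R|=4r$ and $n=6r+2|J|$.
This proves~(i).

\mypara{Correctness.}
By Lemma~\ref{lem:chain}, the arrival of~$b$ deprives no man of having a partner, and the arrival of~$a$ deprives no woman.
So Lemma~\ref{lem:closure} gives the following criterion.
\begin{quote}
A set $S$ achieves $\GS$ if and only if runs $0$ and~$b$ are good.
It achieves $\AMP$ if and only if all three runs are good, and then $I-S$ has a unique stable matching.
\end{quote}
Suppose that $S$ lies within the switches and that a run matches all its loose agents in Phase~1.
Then Phase~3 takes all pairs $\{f_i,p_i\}$ or, without pendants, all pairs $\{f_{2j-1},f_{2j}\}$.
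Phase~4 takes nothing and Phase~5 matches the reserve, so the run is good.
By Lemma~\ref{lem:switch}(i), this applies to run~$0$ for $S=\emptyset$.
Hence $e$ is stable in~$I$, and $I$ has at most three stable matchings.
By Lemma~\ref{lem:switch}(ii), it applies to all three runs if we delete the $2k$ guards of a clique in both switches.
This proves~(iii).

For (ii), note that $R$ is a solution.
Assume that no set opens~$J$, and let $S$ be any solution.
We must show that $|S|\ge|R|$.

In a run, an agent \emph{waits} after step~$i$ if it takes part in the run, is loose or among $f_1,\dots,f_i$, and is still free.
Here step~$0$ stands for the end of Phase~2.
Since $a$ and $b$ never take part together, all agents waiting at the same time have the same sex.
The \emph{balance} is the number of waiting men minus the number of waiting women.
Let $d_i$, $d_i^a$, and $d_i^b$ be the balances after step~$i$ in runs $0$, $a$, and~$b$.

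Put $\tau_i=1$ if $f_i$ is a man and $\tau_i=-1$ otherwise.
Call $f_i$ \emph{deleted} if $f_i\in S$.
Otherwise call it \emph{tied} if it has a pendant outside~$S$, and \emph{bare} if it does not.

\begin{clm}\label{clm:balance}
The set $S$ contains at least $|d_0|$ agents of the switches.
We have $d_i=d_{i-1}+\tau_i$ if $f_i$ is bare, and $d_i=d_{i-1}$ otherwise.
Moreover, $d_i^b=d_i-1$ for all~$i$.
For the goal $\AMP$, also $d_i^a=d_i+1$ for all~$i$, and $\tau_id_{i-1}\ge1$ whenever $f_i$ is tied.
\end{clm}

\begin{claimproof}
Without deletions, Phase~1 of run~$0$ matches all participating agents of the switches.
By Lemma~\ref{lem:chain}, each deletion adds at most one unmatched agent.
This gives the first statement.

In any run, the balance after step~$0$ equals the number of participating men minus the number of participating women in the two switches, plus one if $z$ takes part and is unmatched, minus one if $z'$ takes part and is unmatched.
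Whether $z$ and $z'$ are matched is decided in Phase~1.
As neither switch is opened, this is the same in all three runs.
So $d_0^b=d_0-1$ and $d_0^a=d_0+1$.

A deleted $f_i$ does not change the balance.
A bare $f_i$ either takes a waiting agent of the opposite sex or starts to wait, and so changes the balance by~$\tau_i$.
In a good run, a tied $f_i$ must be matched to the rival~$p_i$.
So it does not change the balance, and no agent of the opposite sex can be waiting before step~$i$.
Thus all good runs have the same increments, and the initial differences persist.
If all three runs are good and $f_i$ is tied, then both $\tau_i(d_{i-1}-1)\ge0$ and $\tau_i(d_{i-1}+1)\ge0$, so $\tau_id_{i-1}\ge1$.
\end{claimproof}

Let $x=|X\setminus S|$, $y=|Y\setminus S|$, and $d=d_{2r}$.

\begin{clm}\label{clm:reserve}
If $x+y>|d|$, then $y-x=d$ and all men of the line are deleted.
For the goal $\AMP$, all women of the line are then deleted as well.
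\end{clm}

\begin{claimproof}
Consider a good run in which neither $a$ nor $b$ waits after step~$2r$, and let $\delta$ be its balance at that time.
If Phase~5 takes no pair, then the whole remaining reserve is matched to waiting agents, so $x+y\le|\delta|$.
If Phase~5 takes a pair, then a reserve man and a reserve woman were free after Phase~4, so all waiting agents were matched in Phase~4.
As the run is good, this gives $y-x=\delta$.

Applied to run~$0$, this shows $y-x=d$.
Then $x+y>|y-x|$, which implies $x+y\ge|d|+2$.
So neither alternative is possible for $\delta=d\pm1$.
By Claim~\ref{clm:balance}, $b$ must therefore still wait after step~$2r$ of run~$b$.
But $b$ is the first woman in~$\sigma$, so she would have taken any remaining man of the line.
For $\AMP$, the same argument applies to $a$ in run~$a$.
\end{claimproof}

There are $2r+|R|$ agents outside the switches.
Let $\kappa$ of them survive the deletion.
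By the first statement of Claim~\ref{clm:balance}, we have $|S|\ge|d_0|+2r+|R|-\kappa$.
It therefore suffices to show that
\begin{equation}\label{eq:kappa}
\kappa\le2r+|d_0|.
\end{equation}

\myparaI{The goal $\GS$.}
Let $\alpha$ men and $\beta$ women of the line survive.
All of them are bare, so $d=d_0+\alpha-\beta$.
If $x+y\le|d|$, then
\[
\kappa\le\alpha+\beta+|\alpha-\beta|+|d_0|=2\max\{\alpha,\beta\}+|d_0|\le2r+|d_0|.
\]
Otherwise, Claim~\ref{clm:reserve} gives $\alpha=0$ and $y=x+d_0-\beta$.
Then $\kappa=\beta+x+y=2x+d_0$, and \eqref{eq:kappa} holds again.

\myparaI{The goal $\AMP$.}
A surviving pendant $p_i$ must be matched in run~$0$, so $f_i$ survives too.
Hence the number $\kappa_i$ of survivors among $f_i,p_i$ is $0$, $1$, or~$2$, according to whether $f_i$ is deleted, bare, or tied.
If $x+y>|d|$, then the whole line is deleted by Claim~\ref{clm:reserve}, and $\kappa=x+y\le2r$.
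So assume $x+y\le|d|$, and define
\[
\Delta_i=\kappa_i-1+|d_i|-|d_{i-1}|.
\]
By Claim~\ref{clm:balance}, $\Delta_i$ is $-1$ if $f_i$ is deleted, $\pm1$ if it is bare, and $1$ if it is tied.

Suppose that $\Delta_i=1$ and $i<2r$.
Then $\tau_id_i\ge1$.
For tied $f_i$ this is Claim~\ref{clm:balance}, and for bare $f_i$ it holds because adding $\tau_i$ increased the absolute value of the balance.
Since $\tau_{i+1}=-\tau_i$, the agent $f_{i+1}$ cannot be tied, and if it is bare, then $|d_{i+1}|=|d_i|-1$.
In either remaining case, $\Delta_{i+1}=-1$.

Consequently $\Delta_{2j-1}+\Delta_{2j}\le0$ for $j=1,\dots,r$.
Summing these inequalities gives $\sum_i\kappa_i+|d|\le2r+|d_0|$.
As $\kappa=\sum_i\kappa_i+x+y$, this proves~\eqref{eq:kappa}.
\end{proof}

For roommates, we attach a switch to the market of Example~\ref{ex}.
Let $H$ consist of $J$ with $s$ renamed as~$b$, an agent~$a$ who accepts nobody, and a set~$C$ of $2r$ further agents.
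Rank first the pairs of~$J$, then all pairs of an agent of $J-z$ and an agent of~$C$, and then all pairs within~$C$.
Let $I_C$ be the closure of~$H$ for $A^\star=C$ and $B^\star=\emptyset$.

\begin{lemma}\label{lem:parity}
Let $a,b\notin S$ and $|S|<2r$.
Let $u$ be the number of agents other than~$z$ that are unmatched in $\gr(J-S-b)$, and let $t=|C\setminus S|-u$.
Then the status of~$e$ in $I_C-S$ is as follows.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
 & $t$ even & $t$ odd\\
\midrule
$S$ opens $J$ & $\alw$ & $\nev$\\
$S$ does not open $J$ & $\mix$ & $\uns$\\
\bottomrule
\end{tabular}
\end{center}
\end{lemma}

\begin{proof}
As $\gr(J-b)$ is perfect, Lemma~\ref{lem:chain} shows that $u$ is at most the number of agents deleted from~$J$.
So $t\ge2r-|S|\ge1$.
Define $u'$ like~$u$, but for $\gr(J-S)$, and let $t'=|C\setminus S|-u'$.
By Lemma~\ref{lem:chain}, we have $t'=t$ if $S$ opens~$J$, and $t'=t\pm1$ otherwise.
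In particular, $t'\ge0$.

Run~$0$ matches the $u$ leftover agents into~$C$ and then pairs up the other $t$ agents of $C\setminus S$ as far as possible.
So it is good exactly if $t$ is even.
Likewise, run~$b$ is good exactly if $t'$ is even.
Since $B^\star=\emptyset$, Lemma~\ref{lem:closure} shows that some stable matching contains~$e$ exactly if $t$ is even, and some stable matching avoids~$e$ exactly if $t'$ is odd.
\end{proof}

\begin{proof}[of Proposition~\ref{prop:main} for roommates]
The instance $I_C$ has $|R|=2r$ and $n=2r+|J|+1$, which gives~(i).
For $S=\emptyset$, the status is $\mix$, and by Lemma~\ref{lem:closure} there are two stable matchings.
Deleting $C$ is a solution, again by Lemma~\ref{lem:closure}.
If no set opens~$J$, then Lemma~\ref{lem:parity} excludes every smaller solution, which gives~(ii).
For~(iii), the $2k$ guards from Lemma~\ref{lem:switch}(ii) open~$J$ and give $t=2r$.
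The status is then $\alw$, and only one stable matching contains~$e$.
\end{proof}

\begin{proof}[of Theorems~\ref{thm:tight} and~\ref{thm:hard}]
Theorem~\ref{thm:tight} is Proposition~\ref{prop:main} for the trivial switch and $r=1,2,\dots$.

For Theorem~\ref{thm:hard}, use $J=J(G)$ and $r>2k$.
If $G$ has a multicolored clique, then $\opt\le4k<|R|$.
Otherwise $\opt=|R|$.
So $G$ has such a clique exactly if there is a solution smaller than~$|R|$.
Also, $|R|\ge cn-2|J|$ and $n=\Theta(r+|V|)$.

For (i), take $r=2k+1$ and $\ell=4k$.
For (ii), choose $r$, polynomial in~$|V|$, so large that $4kn^{1-\varepsilon}+2|J|<\varepsilon n$.
If a clique exists, then the assumed algorithm returns fewer than $|R|$ agents, so it decides \textsc{Multicolored Clique}.

For (iii), we may assume that $f$ and $g$ are nondecreasing.
Choose $r=O(g(4k)+|V|)$ so that $g(4k)+2|J|<\varepsilon n$.
Run the assumed algorithm for the time $f(4k)n^{O(1)}$ that it may take when $\opt\le4k$, and accept if it has returned fewer than $|R|$ agents.
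This decides \textsc{Multicolored Clique} in fixed-parameter time.
\end{proof}

\section{Status goals}\label{sec:status}

The same tools determine to which status goals Theorem~\ref{thm:CS} extends.

\begin{theorem}\label{thm:class}
Let $\G$ be a status goal.
\begin{compactenum}[(i)]
\item \CSM-$\G$ is in $\mathrm{P}$ if $\G$ is neither $\{\alw\}$ nor $\{\mix\}$.
\item \CSR-$\G$ is in $\mathrm{P}$ if $\G$ is $\{\alw,\mix\}$, $\{\mix,\nev\}$, $\{\alw,\mix,\nev\}$, or $\{\alw,\nev,\uns\}$.
\end{compactenum}
In all other cases, the problem is NP-complete and $\mathrm{W}[1]$-hard for~$\ell$, even with complete lists.
\end{theorem}

\begin{proof}
\mypara{Tractable goals.}
The first three goals in (ii) ask for a stable matching that contains~$e$, one that avoids~$e$, and any stable matching, respectively.
In both settings, we apply Lemma~\ref{lem:prescribe} to each of the $O(n^2)$ permitted prescriptions for $a$ and~$b$, and take the best result.

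In the marriage setting, $I^\top-S$ is solvable.
By Lemma~\ref{lem:trunc} and the Rural Hospitals Theorem, the status in $I-S$ is $\nev$ exactly if some stable matching of $I^\top-S$ covers $a$ or~$b$.
So Lemma~\ref{lem:prescribe}, applied to~$I^\top$, handles $\{\nev\}$.

The last tractable goal in each setting asks for any status except $\mix$.
We show that one deletion always suffices.
Suppose that the status is $\mix$, and let $M$ be a stable matching that avoids~$e$.
By Lemma~\ref{lem:trunc} and symmetry, $M$ matches $a$ into~$A^\star$ and matches $b$ to some $y$ with $a\succ_b y$.
Then $M\setminus\{\{b,y\}\}$ is stable in $I^\top-y$, because any blocking pair would also block~$M$.
It covers~$a$, so $e$ is not stable in $I-y$.

\mypara{Hard goals without $\uns$.}
The goal $\{\alw\}$ is covered by Theorem~\ref{thm:hard}.
For $\{\nev\}$ and $\{\alw,\nev\}$ in the roommates setting, use $I_C$ with $J=J(G)$ and $r=\ell=2k+1$.
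By Lemma~\ref{lem:parity}, any solution within the budget opens~$J$, and so yields a multicolored clique.
Conversely, deleting the $2k$ guards of a clique and one agent of~$C$ gives the status $\nev$.

For $\{\mix\}$, let $H$ consist of $J(G)$ with $s$ renamed as~$b$, and a man~$a$ who accepts nobody.
Take the closure for $A^\star=\{z\}$ and $B^\star=\emptyset$, which is a marriage instance.
By Lemma~\ref{lem:closure}, deleting $S$ gives the status $\mix$ exactly if $S$ opens~$J(G)$.
Set $\ell=2k$ and apply Lemma~\ref{lem:switch}.

\mypara{Hard goals with $\uns$.}
Let $J=J(G)$, and let $\widehat J$ be $J$ with the additional pair $\{s,z\}$, where $s$ ranks $z$ first and $z$ ranks $s$ last.
If $S$ contains $s$ or~$z$, then $\widehat J-S$ is ranked and hence solvable.
Otherwise, some stable matching of $\widehat J-S$ contains $\{s,z\}$ exactly if $z$ is unmatched in $\gr(J-S-s)$, and some stable matching avoids $\{s,z\}$ exactly if $z$ is matched in $\gr(J-S)$.
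Thus $\widehat J-S$ is unsolvable exactly if $S$ opens~$J$.

Each remaining goal $\G$ contains $\uns$ and omits $\alw$ or $\nev$.
Set $\ell=2k$ and add a separate component containing~$e$ to~$\widehat J$.
If $\alw\notin\G$, then this component is just the pair~$e$, so the status is $\alw$ whenever the instance is solvable.
Otherwise $\nev\notin\G$, and the component also has $2k+1$ agents who accept only~$a$ and whom $a$ prefers to~$b$.
One of them survives, so the status is $\nev$ whenever the instance is solvable.
In both cases, a set within the budget is a solution exactly if it opens~$J$, and Lemma~\ref{lem:switch} applies.

Finally, Lemma~\ref{lem:complete} makes the lists complete in each reduction.
\end{proof}

\begin{remark}
Lemma~\ref{lem:switch}(iii) holds for sets of any size.
So the instance $\widehat J$ also shows that it is coNP-complete to decide whether a roommates instance stays solvable under every deletion of agents.
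This holds even if removing one acceptable pair makes the instance bipartite.
\end{remark}

\section{Conclusion}\label{sec:concl}

The tractability of matching a pair by deleting agents relies on the controller being content with some stable matching.
Securing an already stable pair in the man-optimal matching, in all stable marriages, or in all stable roommates matchings costs, in the worst case, one half, two thirds, or all of the other agents.
Unless $\mathrm{P}=\mathrm{NP}$, the same fractions of~$n$ are the best additive errors achievable in polynomial time.

We leave two questions open.
First, our marriage lower bounds for $\AMP$ also apply when the stable matching must be unique and contain~$e$, but our upper bound does not.
The worst-case fraction for that goal lies between $2/3$ and~$1$.
Second, if lists have bounded length, then deleting all rivals is a solution of constant size for both marriage guarantee problems, so exhaustive search solves them.
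For roommates, deleting the rivals need not leave a solvable instance, and we have not determined the complexity of \CSR-$\AMP$ with short lists.

\appendix
\section{Additional material for Section~\ref{sec:prelim}}

\subsection{Proof of Lemma~\ref{lem:chain}}
\begin{proof}
Let $u_0,\dots,u_t$ be a path component of $M_0\triangle M_1$ with $t\ge1$.
If it contains~$v$, then $v$ is an endpoint, because $M_0$ does not cover~$v$, and we take $u_0=v$.
The agent $u_t$ is unmatched in the matching that avoids $\{u_{t-1},u_t\}$.
Now go through $i=t-1,\dots,1$.
In the matching that avoids $\{u_i,u_{i+1}\}$, the agent $u_{i+1}$ prefers $u_i$ to its outcome.
This pair exists in both instances and does not block, so $u_i$ prefers $u_{i-1}$ to~$u_{i+1}$.

If $u_0\ne v$, then $\{u_0,u_1\}$ blocks the matching that avoids it, since $u_0$ is unmatched there.
Hence every component that contains a pair and avoids~$v$ is a cycle, and the unmatched sets differ exactly in~$v_t$.
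The path from~$v$ starts with a pair of~$M_1$, so $v_t$ is unmatched in~$M_1$ exactly if $t$ is even.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:trunc}}
\begin{proof}
A pair removed in forming $I^\top$ cannot block a matching $M$ that contains~$e$.
Any other pair blocks $M$ in~$I$ exactly if it blocks $M\setminus\{e\}$ in~$I^\top$.
This proves the first statement.

Now let $M$ and $M'$ be stable, with $e\in M\setminus M'$.
By the Rural Hospitals Theorem, $M'$ covers $a$ and~$b$.
They are not both worse off in~$M'$, as $e$ would block.
If both were better off, then $M'$ would be a stable matching of~$I^\top$ that covers~$a$, while $M\setminus\{e\}$ is one that does not.
This contradicts the Rural Hospitals Theorem.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:complete}}
\begin{proof}
Let $M$ be stable in $I^+-S$, and put $N=M\cap E(I)$.
All agents prefer old pairs to new ones, so an old pair that blocks~$N$ would block~$M$.
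Thus $N$ is stable in $I-S$.

Conversely, let $N$ be stable in $I-S$.
No old pair joins two of its unmatched agents, so these agents induce a ranked instance~$Q$ in $I^+-S$.
An extension of $N$ by new pairs can be blocked only by a pair of~$Q$.
So exactly one such extension is stable, namely $N\cup\gr(Q)$.

The bijection preserves whether a matching contains~$e$ and whether it matches $a$ into~$A^\star$.
The goal $\GS$ holds exactly if some stable matching does the former and none does the latter.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:prescribe}}
\begin{proof}
Let $Z$ consist of $a$, $b$, and their prescribed partners.
No agent of~$Z$ may be deleted.
If the prescription does not define a matching~$M_Z$ on~$Z$, or if a pair within~$Z$ blocks it, then there is no solution.

Otherwise, let $T$ contain each agent $x\notin Z$ whom some $u\in Z$ prefers to its prescribed outcome.
Form $I'$ from $I-Z$ by removing, for all such $x$ and~$u$, the pairs $\{x,y\}$ with $u\succ_x y$.
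In a stable matching that extends~$M_Z$, each surviving such $x$ must have a partner better than each such~$u$.
When this holds, neither a removed pair nor a pair meeting~$Z$ can block.
Hence, for a matching $N$ outside~$Z$, the matching $M_Z\cup N$ is stable in $I-S$ exactly if $N$ is a stable matching of $I'-S$ that covers $T\setminus S$.

Add to $I'$ two agents with the lists $a'\colon T\succ b'$ and $b'\colon a'$, and append $a'$ to the lists of the agents in~$T$.
After deleting~$S$, the pair $\{a',b'\}$ is stable exactly if such a matching~$N$ exists.
Theorem~\ref{thm:CS} now gives a smallest~$S$.
\end{proof}

\end{document}
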